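# On the Linear Capacity of Cyclically Symmetric Deterministic Interference Channels with Unknown Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*— The codes of Bandemer, Vazquez-Vilar, and El Gamal for the cyclically symmetric deterministic interference channel are tailored to its two cross gains. We ask what one code can achieve for all gains at once. The receivers know the gains, but the senders know only that one interferer is shifted up and the other down, with at least one shift nonzero. For three user-pairs and linear codes, the optimal rate per user and bit pipe tends to $(3-\sqrt5)/2\approx0.382$ as the number of pipes grows. On a Wyner ring with four or more pairs, linear codes asymptotically gain nothing over time division. For arbitrary codes on three pairs, we prove an asymptotic upper bound of $2/5$, and we show that $(3-\sqrt5)/2$ is the limiting capacity when each pair is replaced by a growing number of copies.**

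## I. Introduction

Deterministic shift channels [1], [2] are a standard setting for the study of interference alignment. Bandemer, Vazquez-Vilar, and El Gamal [3] considered a ring in which every receiver hears one strong and one weak neighbor. They found the sum capacity for most gains, using a table of eighteen code families whose block lengths depend on the exact gains. If the senders do not know the gains, the channel becomes a compound channel. Compound interference channels have been studied for two user-pairs [4] and in a regime where treating interference as noise is optimal [5]. In Gaussian networks, alignment survives finitely many generic states [6], whereas the degrees of freedom collapse when the gains have bounded densities [7]. None of these results covers the channel of [3] over its full parameter range, where all gains are powers of one shift.

We ask whether a single code can replace the table in [3], and at what rate. It may seem that senders who do not know the shifts cannot align. With three user-pairs, however, the order of the gains is itself useful. Receivers 1 and 2 both see sender 2 at least as high as sender 1, while receiver 3 sees it strictly lower. The pipes that must be separated are therefore never those that should be aligned. We determine exactly how much linear codes can gain from this when the number of pipes is large. The optimal rate is the inverse square of the golden ratio.

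Our codes use generic subspaces on overlapping tensor factors, an idea from the quantum Lovász local lemma [8], [9]. The converse uses a filtration in the manner of Harder and Narasimhan [10].

## II. Channel definition

There are $K\ge3$ user-pairs, indexed modulo $K$, with inputs $X_k\in\mathbb F_2^N$ and outputs $Y_k\in\mathbb F_2^{2N}$. As in [3], $\mathbf Z$ pads an input with $N$ zeros on top, $\mathbf U$ and $\mathbf D$ are the upshift and downshift matrices, and

$$Y_k=\mathbf ZX_k+\mathbf U^a\mathbf ZX_{k+1}+\mathbf D^b\mathbf ZX_{k-1}.$$

The gains of [3] are $\alpha=1+a/N$ and $\beta=1-b/N$. If pipes are numbered from the bottom, starting at $0$, then

$$Y_k[v]=X_k[v]+X_{k+1}[v-a]+X_{k-1}[v+b],\tag{1}$$

where input pipes outside $\{0,\dots,N-1\}$ carry zero.

The *state* $(a,b)$ is constant in time and lies in

$$\mathcal S_N=\{0,\dots,N\}^2\setminus\{(0,0)\}.$$

This is the whole parameter square of [3] except the corner $\alpha=\beta=1$. At that corner, for $K=3$, all receivers see the same signal, and time division is optimal even with known gains.

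The decoders may depend on the state, but the encoders may not. A rate is achievable if the error probability can be made to vanish in every state.

A *linear code* of length $n$ consists of subspaces $C_k\subseteq\mathbb F_2^{N\times n}$ and has rates $(\dim C_k)/n$. It is *universal* if

$$\mathbf ZC_k\cap(\mathbf U^a\mathbf ZC_{k+1}+\mathbf D^b\mathbf ZC_{k-1})=0\tag{2}$$

for all $k$ and all $(a,b)\in\mathcal S_N$. If (2) holds, decoding is error-free. If it fails, the error probability in that state is at least $1/2$. Let $d_{\rm lin}(K,N)$ be the supremum of $\min_k(\dim C_k)/(nN)$ over universal linear codes of all lengths. Since $e$ channel uses simulate one use of (1) over $\mathbb F_{2^e}$, we are free to construct codes over extension fields.

For arbitrary codes, we also consider the *$m$-fold channel*. It has $3m$ user-pairs and outputs

$$Y_k=\mathbf ZX_k+\sum_{j\equiv k+1}\mathbf U^a\mathbf ZX_j+\sum_{j\equiv k-1}\mathbf D^b\mathbf ZX_j,$$

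with congruences modulo 3. It is cyclically symmetric, and $m=1$ is the three-pair channel of [3]. Let $d(m,N)$ be its symmetric capacity for the state set $\mathcal S_N$, over all codes, divided by $N$.

*Remark 1:* There are two benchmarks on the ring. Time division, which rotates a set of $\lfloor K/2\rfloor$ non-adjacent users, gives $d_{\rm lin}(K,N)\ge\lfloor K/2\rfloor/K$.

Senders who know $a+b$ can achieve $1/2$ by the half-rate scheme of [11]. Color pipe $u$ of sender $k$ by the class of $(k,u)\in\mathbb Z_K\times\mathbb Z$ modulo $(-2,a+b)$, and let different colors signal along different lines of $\mathbb F_{2^e}^2$. In (1), the two interferers share a color and the desired pipe has another. No code does better in state $(0,N)$, where $Y_k=\mathbf Z(X_k+X_{k+1})$. The worst-case value with known gains is thus $1/2$.

## III. Main Result

Let

$$\rho:=\frac{3-\sqrt5}{2}=0.38196\ldots$$

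be the root of $p=(1-p)^2$ in $[0,1]$.

*Theorem 1:* For universal linear codes on the ring with $K$ user-pairs,

$$\lim_{N\to\infty}d_{\rm lin}(K,N)=\inf_{N\ge1}d_{\rm lin}(K,N)=\begin{cases}\rho&\text{if }K=3,\\ \lfloor K/2\rfloor/K&\text{if }K\ge4.\end{cases}$$

Three senders who do not know the gains can therefore improve on time division by more than 14%, for every $N$. With linear codes, no longer ring retains any improvement as $N$ grows.

*Theorem 2:* For arbitrary codes,

$$\rho\le d(1,N)\le\frac25\Big(1+\frac1N\Big)\qquad(N\ge2),\tag{3}$$

$$d_{\rm lin}(3,N)\le d(m,N)\le d_{\rm lin}(3,N)+\frac{33}{\lfloor\log_2m\rfloor}\qquad(m\ge2).\tag{4}$$

In particular, $d(m,N)\to\rho$ whenever both $m$ and $N$ tend to infinity.

*Remark 2:* Little uncertainty is needed to cause the full loss. The converse of Theorem 1 uses only the states $(a,1)$ with $a\ge1$ fixed as $N$ grows. The theorem therefore also holds for any subsets of $\mathcal S_N$ that contain $(1,1),\dots,(M_N,1)$, where $M_N\to\infty$ arbitrarily slowly.

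*Remark 3:* We do not determine whether nonlinear codes can asymptotically exceed $\rho$ when $m=1$. By (3), they could gain less than 5%. Our codes have length exponential in $N$, and our converse gives no rate of convergence in Theorem 1.

## IV. Converse Proof

Subsections A–D prove the upper bounds of Theorem 1, and Subsection E proves those of Theorem 2.

### A. Passing to the limit

Take universal linear codes $(C_{k,N})_k$ of lengths $n_N$ along any sequence $N\to\infty$, and fix a nonprincipal ultrafilter $\omega$ on this sequence. For sequences $S=(S_N)$ of subspaces of $\mathbb F_2^{N\times n_N}$, define sums and intersections termwise, and let

$$|S|=\lim_\omega\frac{\dim S_N}{Nn_N},\qquad\delta(S,S')=|S+S'|-|S\cap S'|.$$

Thus $\delta$ is the limit of the normalized subspace distance. Let $\mathcal L$ be the metric space obtained by identifying sequences at distance zero. Sum and intersection are 1-Lipschitz in each argument, so they are well defined and continuous on $\mathcal L$. Let $T$ be induced by the *cyclic* upshift of the $N$ pipes. Then:

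- **(L1)** $\mathcal L$ is a modular lattice with least element $0$ and greatest element $E$. The function $|\cdot|$ is strictly increasing, $|0|=0$, and $|S+S'|+|S\cap S'|=|S|+|S'|$.
- **(L2)** $\mathcal L$ is complete under $\delta$.
- **(L3)** $T$ is a lattice automorphism that preserves $|\cdot|$.

Properties (L1) and (L3) are inherited from subspaces. Property (L2) holds because every ultralimit of metric spaces is complete [12, Lemma I.5.53]. Monotone sequences are Cauchy, and hence converge.

Call $S$ *invariant* if $TS=S$. If $F\subseteq F'$ are invariant, then the interval $[F,F']$, with dimension function $|S|-|F|$, again satisfies (L1)–(L3).

The codes define elements $C_k\in\mathcal L$, and $|E|=1$. We claim that

$$C_k\cap(T^aC_{k+1}+T^{-1}C_{k-1})=0\qquad\text{for all }a\ge1.\tag{5}$$

To see this, restrict $C_{k+1,N}$ to the codewords that vanish on the top $a$ pipes, and $C_{k-1,N}$ to those that vanish on the bottom pipe. This costs at most $an_N$ and $n_N$ dimensions, so the elements of $\mathcal L$ do not change. On these subcodes, the shifts of state $(a,1)$ agree with cyclic shifts, and (2) gives (5).

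Since the sequence of codes is arbitrary, it suffices to show that $\sum_k|C_k|$ is at most $3\rho$ for $K=3$ and at most $\lfloor K/2\rfloor$ for $K\ge4$.

Fix a Banach limit $\operatorname{LIM}$, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. Define the *mean overlap*

$$\langle A,B\rangle=\operatorname*{LIM}_{s\to\infty}|T^sA\cap B|.$$

It need not be symmetric. It equals $|A\cap B|$ if $A$ or $B$ is invariant.

Let $S$ be invariant and put $A_k=C_k\cap S$. The elements $A_k$, $T^aA_{k+1}$ and $T^{-1}A_{k-1}$ all lie in $S$. By (5), their sum has dimension $|A_{k-1}|+|A_k|+|A_{k+1}|-|T^{a+1}A_{k+1}\cap A_{k-1}|$. Taking $\operatorname{LIM}$ over $a$ gives

$$|A_{k-1}|+|A_k|+|A_{k+1}|-\langle A_{k+1},A_{k-1}\rangle\le|S|.\tag{6}$$

### B. Bounding the overlap between interferers

The two lemmas below hold in any lattice satisfying (L1)–(L3). Call a real function $f$ on the lattice *admissible* if it is Lipschitz, $f(TS)=f(S)$, and

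$$f(S+S')+f(S\cap S')\ge f(S)+f(S').$$

The mean overlap is admissible in each argument, because $\operatorname{LIM}$ is shift-invariant and $(A\cap S)+(A\cap S')\subseteq A\cap(S+S')$. Real multiples of $|S|$, constants, and sums of admissible functions are also admissible.

*Lemma 1:* An admissible function attains its maximum at an invariant element.

*Proof:* Let $g=\sup f-f\ge0$. Then $g(S\cap S')\le g(S)+g(S')$. Choose $S_i$ with $g(S_i)\le2^{-i}$, and let $P_i=\lim_j(S_i\cap\dots\cap S_j)$. We have $g(P_i)\le2^{1-i}$, and the $P_i$ increase. Their limit $P$ therefore has $g(P)=0$.

The elements $P'_j=\bigcap_{|i|\le j}T^iP$ decrease and satisfy $g(P'_j)=0$. Their limit is a maximizer, and it is invariant because $P'_{j+1}\subseteq TP'_j\subseteq P'_{j-1}$. ∎

The next lemma is the main step. Independent events with total probability $\mu$ have pairwise intersections of total probability at most $\frac{r-1}{2r}\mu^2$, where $r$ is the number of events. Shifted subspaces obey the same bound unless they concentrate in an invariant element.

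*Lemma 2:* Suppose that $A_1,\dots,A_r$ and $\mu\ge0$ satisfy

$$\sum_{k=1}^r|A_k\cap S|\le\mu|S|\qquad\text{for every invariant }S.\tag{7}$$

For each $k<l$, let $c_{kl}$ be either $\langle A_k,A_l\rangle$ or $\langle A_l,A_k\rangle$. Then

$$\sum_{k<l}c_{kl}\le\frac{r-1}{2r}\,\mu^2|E|.$$

*Proof:* We use induction on $r$, for all lattices at once. The case $r=1$ is trivial. Let $r\ge2$ and $\kappa=\frac{r-2}{2(r-1)}$. Let $w(S)$ be the sum $\sum_{k<r}c_{kr}$ with $A_r$ replaced by $S$. This function is admissible and nondecreasing, and it equals $\sum_{k<r}|A_k\cap S|$ for invariant $S$.

*Step 1: A filtration.* Fix an integer $J\ge1$ and let $t_i=\mu(1-i/J)$. By Lemma 1 and (7), the element $E_0=0$ maximizes $w(S)-t_0|S|$. For $i=1,\dots,J$, use Lemma 1 to choose an invariant maximizer $E_i$ of $w(S)-t_i|S|$ on $[E_{i-1},E]$. Since $t_J=0$, we may take $E_J=E$. Put $e_i=|E_i|-|E_{i-1}|$. The optimality of $E_{i-1}$ and of $E_i$ gives, respectively,

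$$w(S)-w(E_{i-1})\le t_{i-1}\big(|S|-|E_{i-1}|\big)\quad\text{for all }S\supseteq E_{i-1},\tag{8}$$

$$w(E_i)-w(E_{i-1})\ge t_ie_i.\tag{9}$$

*Step 2: Splitting into layers.* Give the interval $[E_{i-1},E_i]$ the dimension function $|S|_i=|S|-|E_{i-1}|$. For any element $A$, let $A^{(i)}=(A\cap E_i)+E_{i-1}$. The map $A\mapsto A^{(i)}$ is monotone and commutes with $T$. For $S$ in the interval, the modular law gives $A^{(i)}\cap S=(A\cap S)+E_{i-1}$, so

$$|A^{(i)}\cap S|_i=|A\cap S|-|A\cap E_{i-1}|.\tag{10}$$

Taking $S=E_i$ shows that $|A|=\sum_i|A^{(i)}|_i$. Apply this to $A\cap B$ and use monotonicity to get $|A\cap B|\le\sum_i|A^{(i)}\cap B^{(i)}|_i$. Consequently,

$$c_{kl}\le\sum_ic^{(i)}_{kl},\tag{11}$$

where $c_{kl}^{(i)}$ is the mean overlap of $A_k^{(i)}$ and $A_l^{(i)}$ in the $i$th interval, taken in the same order as in $c_{kl}$.

*Step 3: One layer.* Let $x_i=|A_r^{(i)}|_i$. By (10) and (8),

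$$\sum_{k<r}c^{(i)}_{kr}=w(A_r^{(i)})-w(E_{i-1})\le t_{i-1}x_i.$$

Applied to invariant $S$, (10) and (8) also show that $A_1^{(i)},\dots,A_{r-1}^{(i)}$ satisfy (7) in the interval, with $t_{i-1}$ in place of $\mu$. By induction,

$$\sum_{k<l<r}c^{(i)}_{kl}\le\kappa t_{i-1}^2e_i.$$

*Step 4: Summing the layers.* Condition (7) at $S=E_j$, together with (9), gives

$$\sum_{i\le j}x_i\le\sum_{i\le j}(\mu-t_i)e_i\qquad\text{for every }j.\tag{12}$$

Therefore

$$\begin{aligned}\sum_{k<l}c_{kl}&\overset{(a)}{\le}\sum_i\big(t_{i-1}x_i+\kappa t_{i-1}^2e_i\big)\\&\overset{(b)}{\le}\sum_i\big(t_{i-1}(\mu-t_i)+\kappa t_{i-1}^2\big)e_i\\&\overset{(c)}{\le}\Big(\frac{\mu^2}{4(1-\kappa)}+\frac{\mu^2}{J}\Big)|E|.\end{aligned}$$

Here (a) combines (11) with Step 3. Step (b) follows from (12) by summation by parts, since the weights $t_{i-1}$ are nonnegative and nonincreasing. Step (c) uses $t_i=t_{i-1}-\mu/J$ and maximizes $\mu t-(1-\kappa)t^2$ over $t$. Now let $J\to\infty$ and note that $\frac1{4(1-\kappa)}=\frac{r-1}{2r}$. ∎

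### C. Three user-pairs

Let $\sigma(S)=\sum_{k=1}^3|C_k\cap S|$, and let $\mu\le3$ be the supremum of $\sigma(S)/|S|$ over invariant $S\ne0$.

Fix such an $S$. The elements $A_k=C_k\cap S$ satisfy (7) in the interval $[0,S]$, so Lemma 2 gives

$$\langle A_2,A_3\rangle+\langle A_3,A_1\rangle+\langle A_1,A_2\rangle\le\tfrac13\mu^2|S|.$$

Averaging (6) over the three receivers yields $\sigma(S)\le(1+\mu^2/9)|S|$. Taking the supremum over $S$, we obtain $\mu\le1+\mu^2/9$.

For $p=\mu/3\in[0,1]$, this inequality reads $p\le(1-p)^2$. Hence $p\le\rho$, and

$$|C_1|+|C_2|+|C_3|=\sigma(E)\le\mu\le3\rho.$$

### D. Four or more user-pairs

By (5), $C_k\cap TC_{k+1}=0$, so $|C_k|+|C_{k+1}|\le1$. This settles even $K$.

Let $K=2h+1$ with $h\ge2$. Fix $k$, put $S_0=C_k$ and $S_h=TC_{k+1}=TC_{k-2h}$, and consider

$$f(S_1,\dots,S_{h-1})=\sum_{i=0}^{h-1}\langle S_i,S_{i+1}\rangle-\sum_{i=1}^{h-1}|S_i|.$$

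This function is admissible in each argument. By Lemma 1, we can replace $S_1,\dots,S_{h-1}$ one at a time by invariant elements without decreasing $f$. Since $h\ge2$, every mean overlap then equals $|S_i\cap S_{i+1}|$. Repeated use of

$$|P\cap S_i|+|S_i\cap S_{i+1}|-|S_i|\le|P\cap S_i\cap S_{i+1}|$$

bounds the resulting value by $|S_0\cap\dots\cap S_h|=0$. Thus $f\le0$ everywhere.

Let $\Sigma=\sum_k|C_k|$ and $\Gamma=\sum_k\langle C_{k+1},C_{k-1}\rangle$. Evaluating $f$ at $S_i=C_{k-2i}$ for $0<i<h$ and summing over $k$ gives $h\Gamma\le(h-1)\Sigma$. Summing (6) with $S=E$ gives $3\Sigma-\Gamma\le2h+1$. Together these imply $\Sigma\le h$.

### E. Arbitrary codes

For independent random vectors over $\mathbb F_2$, write

$$\Delta(B\,|\,A)=H(A+B)-H(A)=I(B;A+B).$$

For independent $A,A',B,B',C$ and linear maps $\Lambda,\Lambda'$, data processing gives

$$\Delta(B\,|\,A+A')\le\Delta(B\,|\,A)\le\Delta(B+B'\,|\,A),\tag{13}$$

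$$\Delta(\Lambda B+\Lambda'B'\,|\,\Lambda A+\Lambda'A')\le\Delta(B\,|\,A)+\Delta(B'\,|\,A').\tag{14}$$

Since $\Delta(B+C\,|\,A)=\Delta(C\,|\,A+B)+\Delta(B\,|\,A)$, it follows from (13) that

$$\Delta(C\,|\,A)\le\Delta(C\,|\,B)+\Delta(B\,|\,A).\tag{15}$$

Let $R$ be an achievable symmetric rate. In this subsection, $X_k$ denotes the entire zero-padded codeword of length $n$, and the $o(n)$ terms of Fano's inequality are suppressed.

*The bound in (3).* We use an alignment chain as in [11]. In state $(1,0)$, each output occupies $N+1$ pipes, so

$$H(\mathbf UX_{k+1}+X_{k-1})\le n(N+1-R).$$

Since $H(X_{k+1})\ge nR$, we get $\Delta(X_{k-1}\,|\,\mathbf UX_{k+1})\le n(N+1-2R)$. Now consider receiver 1 in state $(2,0)$. By (13) and (15),

$$\begin{aligned}nR&\le\Delta(X_1\,|\,\mathbf U^2X_2)\\&\le\Delta(X_1\,|\,\mathbf UX_3)+\Delta(\mathbf UX_3\,|\,\mathbf U^2X_2)\le2n(N+1-2R).\end{aligned}$$

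Hence $R\le2(N+1)/5$.

*The bound in (4).* We use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [13, Theorem 1.8]. Let $\mathrm d[A;B]=\frac12\Delta(A|B)+\frac12\Delta(B|A)$, computed with independent copies. The theorem states that for random vectors $A,B$ in a finite vector space over $\mathbb F_2$, there is a $W$, uniform on a subspace, with

$$\mathrm d[A;W]+\mathrm d[B;W]\le11\,\mathrm d[A;B].$$

Let $\ell=\lfloor\log_2m\rfloor$ and $\eta=nN/\ell$. Fix a residue class $c$ of users modulo 3. For a set $I$ of users in this class, let $X_I=\sum_{j\in I}X_j$, and let $V_c$ be the sum over the whole class.

Let $\phi(r)\in[0,nN]$ be the average of $H(X_I)$ over sets of size $r$. By telescoping, some $r\in\{1,2,4,\dots,2^{\ell-1}\}$ has $\phi(2r)-\phi(r)\le\eta$. This difference is the average of $\mathrm d[X_I;X_{I'}]$ over disjoint sets $I,I'$ of size $r$, so some such pair has distance at most $\eta$.

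By the theorem, one of these two sets, say $I$, satisfies $2\,\mathrm d[X_I;W_c]\le11\eta$, where $W_c$ is uniform on a subspace $B_c$ of the padded input space. We take the $W_c$ independent of each other and of the codewords. For any $j\in I$, (13) gives

$$\Delta(X_j\,|\,W_c)\le11\eta,\qquad\Delta(W_c\,|\,V_c)\le11\eta.$$

In state $(a,b)$, receiver $j$ sees the interference $\Theta=\mathbf U^aV_{c+1}+\mathbf D^bV_{c-1}$. Put $\Theta'=\mathbf U^aW_{c+1}+\mathbf D^bW_{c-1}$. By (15) and (14),

$$\begin{aligned}nR\le\Delta(X_j\,|\,\Theta)&\le\Delta(X_j\,|\,W_c)+\Delta(W_c\,|\,\Theta')+\Delta(\Theta'\,|\,\Theta)\\&\le\Delta(W_c\,|\,\Theta')+33\eta.\end{aligned}$$

The term $\Delta(W_c\,|\,\Theta')$ is the rank of the map that reduces $B_c$ modulo $\mathbf U^aB_{c+1}+\mathbf D^bB_{c-1}$. Let $\nu\ge nR-33\eta$ be the least of these ranks over all classes and states.

Over a sufficiently large extension field, each $B_c$ has a $\nu$-dimensional subspace on which all of its finitely many reduction maps are injective. Indeed, each injectivity condition follows from the nonvanishing of a nonzero polynomial in the coordinates of a basis. These three subspaces form a universal linear code for $K=3$. Letting $n\to\infty$ gives $Nd_{\rm lin}(3,N)\ge R-33N/\ell$.

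## V. Achievability proof

Time division covers $K\ge4$. A universal linear code for $K=3$ also serves the $m$-fold channel: all senders in a class use the same subspace, which then contains their sum. It remains to prove that $d_{\rm lin}(3,N)\ge\rho$ for every $N$.

Fix positive integers $g,q$ with $p=g/q<\rho$, so that

$$gq\le(q-g)^2.\tag{16}$$

Let $\mathcal P=\mathbb Z_3\times\{-1,0,\dots,N\}$. The element $(k,u)$ stands for pipe $u$ of sender $k$, where $u=-1$ and $u=N$ are dummy pipes that send zero. We code over $Q=q^{|\mathcal P|}$ uses of the channel over a field $\mathbb K=\mathbb F_{2^e}$, chosen below. Identify $\mathbb K^Q$ with a tensor product of copies of $\mathbb K^q$, one for each element of $\mathcal P$. Each channel use is then labeled by one digit in $\{0,\dots,q-1\}$ per factor.

Assign to pipe $x=(k,u)$ the set of factors

$$F_x=\{(k,u)\}\cup\{(k-1,u')\in\mathcal P:u'\ge u\}.$$

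Let $\mathbf M_x$ be a matrix with $q^{|F_x|}$ rows, indexed by the digits in $F_x$, and $pq^{|F_x|}$ columns. Pipe $x$ sends

$$\mathbf G_xD_x,\qquad\mathbf G_x=\mathbf M_x\otimes\mathbf I,$$

where $\mathbf I$ acts on the factors outside $F_x$, and $D_x\in\mathbb K^{pQ}$ is the data of that pipe. There is no coding across pipes, and each user has rate $pN$.

Call $(x,y,z)$ a *collision* if

$$x=(k,v),\quad y=(k+1,u),\quad z=(k-1,w),\qquad u\le v\le w,\quad u<w.$$

In any state, take $0\le v<N$, $u=\max\{v-a,-1\}$ and $w=\min\{v+b,N\}$. This is a collision because $(a,b)\ne(0,0)$. By (1), output pipe $v$ of receiver $k$ carries $\mathbf G_xD_x+\mathbf G_yD_y+\mathbf G_zD_z$. We need matrices for which this sum determines $D_x$ in every collision, and we obtain them in three steps.

*1. The interferers align for every choice of matrices.* The set $F_y$ consists of $y$ and pipes of sender $k$. Since $k-2\equiv k+1\pmod3$, the set $F_z$ consists of $z$ and the pipes $(k+1,u')$ with $u'\ge w$. As $u<w$, the two sets are disjoint.

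The quotient of $\mathbb K^Q$ by the column space of $[\mathbf G_y\ \mathbf G_z]$ is therefore the tensor product of the cokernel of $\mathbf M_y$, the cokernel of $\mathbf M_z$, and the remaining factors. Its dimension is at least $(1-p)^2Q$, so

$$\operatorname{rank}[\mathbf G_y\ \mathbf G_z]\le(2p-p^2)Q.\tag{17}$$

*2. Each collision can be resolved on its own.* Since $u\le v\le w$, we have $x\in F_y$, $z\in F_z$, and $x,z\in F_x$. We may thus choose matrices with unit-vector columns that make the three pipes active in the following channel uses:

- Pipe $y$ is active when the digit of factor $x$ is less than $g$.
- Pipe $z$ is active when the digit of factor $z$ is less than $g$.
- Pipe $x$ is active when these two digits form one of $gq$ fixed pairs in $\{g,\dots,q-1\}^2$.

By (16), there are enough such pairs. Each pipe is active in a fraction $p$ of the channel uses, and $x$ is never active together with $y$ or $z$. For this choice,

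$$\operatorname{rank}[\mathbf G_x\ \mathbf G_y\ \mathbf G_z]=(3p-p^2)Q.$$

*3. One choice resolves all collisions.* Regard the entries of all the matrices $\mathbf M_x$ as indeterminates. By Step 2, each collision has a minor of $[\mathbf G_x\ \mathbf G_y\ \mathbf G_z]$ of order $(3p-p^2)Q$ that is a nonzero polynomial over $\mathbb F_2$. The product of these finitely many minors is nonzero. If $|\mathbb K|$ exceeds its degree, it takes a nonzero value at some point over $\mathbb K$. At that point, (17) shows that every collision satisfies

$$\operatorname{rank}[\mathbf G_x\ \mathbf G_y\ \mathbf G_z]\ge\operatorname{rank}[\mathbf G_y\ \mathbf G_z]+pQ.$$

Since $\mathbf G_x$ has $pQ$ columns, the received sum determines $D_x$. The code is universal, and letting $p\uparrow\rho$ completes the proofs of both theorems. ∎

*Example ($p=3/8$):* Take $q=8$ and $g=3$. In Step 2, each interferer is active on 24 of the 64 digit pairs, but together they occupy only 39. The desired pipe uses 24 of the remaining 25. This gives a universal code of sum rate $9N/8$. The next choices $8/21,\ 21/55,\dots$ are ratios of Fibonacci numbers, each of which leaves exactly one digit pair unused.

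*Remark 4:* The unused fraction $1-3p+p^2$ is the independence polynomial of a three-vertex path, evaluated at $-p$. Its role for generic subspaces on overlapping tensor factors is known from [8], [9]. Here the sets $F_x$ make every collision, in every state, such a path, with the desired pipe in the middle.
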